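\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.08in]{geometry}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\HH{\mathbb{H}}
\newcommand\PP{\mathbb{P}}
\newcommand\OO{\mathcal{O}}
\newcommand\FF{\mathcal{F}}
\newcommand\id{\mathrm{Id}}
\newcommand\diag{\mathrm{diag}}
\newcommand\x{\mathbf{x}}
\newcommand\e{\mathbf{e}}
\newcommand\q{\mathbf{q}}
\newcommand\va{\mathbf{a}}
\newcommand\vb{\mathbf{b}}
\newcommand\1{\mathbf{1}}
\newcommand\qi{\mathbf{i}}
\newcommand\qj{\mathbf{j}}
\newcommand\qk{\mathbf{k}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[On determinantal powers of higher polars]{On determinantal powers of the
higher polars of polyhedral cones}
\author{Claude}
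\date{Autonomous unpublished manuscript}

\keywords{hyperbolic polynomials, derivative cones, determinantal
representations, elementary symmetric functions, uniform matroids, Ulrich sheaves}
\subjclass[2020]{90C22, 14M12, 05B35}

\begin{document}

\begin{abstract}
Sanyal showed that the elementary symmetric functions $E_k(x_1,\dots,x_n)$ with
$2\le k\le n-2$, which are the higher polars of the orthant, are not
determinants of definite real symmetric pencils. We ask how far this extends to
their powers. We prove that if $E_k^r$ is the determinant of a definite
Hermitian pencil, then $r$ is divisible by $p^{\lfloor (n-3)/(2p-2)\rfloor}$ for
every prime $p\le\min(k,n-k)$. For $n=2k$ the size of such a pencil is therefore
a multiple of $k!$, although the cone itself has a spectrahedral description of
size less than $4^k$. The divisibility condition is also sufficient when
$\min(k,n-k)=2$ or $n\le7$. In particular, $E_3(x_1,\dots,x_7)^r$ is a definite
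Hermitian determinant exactly when $12$ divides $r$. In the remaining cases we
leave open whether any power is a definite determinant.
\end{abstract}

\maketitle

\section{Introduction}

Let $h(\x)$ be a real form and $\e$ a point with $h(\e)>0$. One calls $h$
\emph{hyperbolic} with respect to $\e$ if $t\mapsto h(t\e-\x)$ is real-rooted
for all real $\x$. By a theorem of G\r{a}rding~\cite{garding}, the points $\x$
for which these roots are nonnegative form a convex cone, the
\emph{hyperbolicity cone} of $h$. The simplest certificate of hyperbolicity is a
\emph{definite determinantal representation}
\[
  h(\x)\ =\ \det A(\x),\qquad A(\x)\ =\ x_1A_1+\dots+x_nA_n,\qquad A(\e)\succ0 .
\]
Throughout, the matrices $A_i$ are allowed to be complex Hermitian. Given such a
representation, the hyperbolicity cone is the spectrahedral cone
$\{\x : A(\x)\succeq0\}$.

A polyhedral cone $P=\{\ell_1\ge0,\dots,\ell_d\ge0\}$ with $\ell_j(\e)=1$ for
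all $j$ is the hyperbolicity cone of $\ell_1\cdots\ell_d$. The $i$-th derivative
of this product in the direction $\e$, its \emph{$i$-th polar}, is again
hyperbolic and defines the $i$-th \emph{derivative cone} of $P$. Up to a
positive factor the polar equals $E_{d-i}(\ell_1,\dots,\ell_d)$, where $E_k$
denotes the $k$-th elementary symmetric function. Sanyal~\cite{sanyal} found a
definite real symmetric representation of the first polar. He also proved that
$E_k(x_1,\dots,x_n)$, with $\e=\1$, has none for $2\le k\le n-2$, because the
uniform matroid $U_{k,n}$ has no unimodular realization.

There are two ways around this obstruction. One is to multiply $E_k$ by a new
factor that does not change the cone. Br\"and\'en~\cite{branden14} showed that
this can be done, as conjectured in~\cite{sanyal}, and
Kummer~\cite[Thm.~5.5]{kummer} reduced the size of the matrices to
$\binom n{k-1}$. The other is to pass to a power $E_k^r$, which keeps the whole
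hypersurface and not only the cone. Our main result is a lower bound for this
second approach. For $2\le k\le n-2$ put
\[
  T(k,n)\ :=\ \prod_{\substack{p\ \text{prime}\\ p\,\le\,\min(k,\,n-k)}}
  p^{\left\lfloor\frac{n-3}{2(p-1)}\right\rfloor}.
\]

\begin{thm}\label{thm:lower}
Let $2\le k\le n-2$ and $r\ge1$. If $E_k(x_1,\dots,x_n)^r$ has a definite
determinantal representation, then $T(k,n)$ divides $r$. In particular, for
$n\ge2k$ the size $kr$ of the matrices is a multiple of $k!$.
\end{thm}

For $n=2k$, an extra factor thus allows matrices of size less than $4^k$, while
a pure power needs size at least $k!$. The bound passes from the orthant to
other polyhedral cones, for instance to the cone over any simple $n$-dimensional
polytope, given by its facets.

\begin{cor}\label{cor:cones}
Suppose that exactly $n$ of the forms $\ell_1,\dots,\ell_d$ vanish at some point
of $P$, and that these $n$ forms are linearly independent. Let $2\le i\le n-2$.
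If the $r$-th power of the $i$-th polar of $\ell_1\cdots\ell_d$ has a definite
determinantal representation, then $T(i,n)$ divides $r$.
\end{cor}

The smallest cubic case shows that one cannot exclude all powers.

\begin{example}\label{ex:six}
The first values of $T(k,n)$ for $k\le n/2$ are as follows.
\[
\begin{array}{c|ccccccccc}
 n   & 4&5&6&7&8&9&10&11&12\\ \hline
 k=2 & 1&2&2&4&4&8&8&16&16\\
 k=3 &  & &2&12&12&24&24&144&144\\
 k=4 &  & & &  &12&24&24&144&144\\
 k=5 &  & & &  &  &  &24&720&720
\end{array}
\]
Regard quaternions as complex $2\times2$ matrices, and let $L_1,\dots,L_6$ be
the columns of
\[
\begin{bmatrix}
1&0&0&1&1&1\\[2pt]
0&1&0&1&\frac{1+\qi+\qj+\qk}2&\frac{1+\qi-\qj+\qk}2\\[3pt]
0&0&1&1&\frac{1+\qi+\qj-\qk}2&\frac{1+\qi-\qj-\qk}2
\end{bmatrix}.
\]
We will see that the Hermitian $6\times6$ pencil $\sum_i x_iL_iL_i^*$ has
determinant $E_3(x_1,\dots,x_6)^2$. So the exponent $T(3,6)=2$ occurs.
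\hfill$\diamond$
\end{example}

Six matrices of this kind can be combined, by means of the conference matrix of
order six, into a $36\times36$ pencil in seven variables. This gives the main
case of our second result.

\begin{thm}\label{thm:sharp}
Let $2\le k\le n-2$ and assume that $\min(k,n-k)=2$ or $n\le7$. Then
$E_k(x_1,\dots,x_n)^r$ has a definite determinantal representation if and only
if $T(k,n)$ divides $r$. In particular, the admissible exponents for
$E_3(x_1,\dots,x_7)$ are the multiples of $12$.
\end{thm}

The closest earlier work is that of Netzer and Thom~\cite{nt}, who described the
determinantal powers of hyperbolic quadrics in terms of Clifford algebras. The
case $k=2$ of both theorems is contained in their results. Applied to quadratic
tangent cones, and combined with matroid duality, these results force $r$ to be
divisible by $2^{\lfloor(\max(k,n-k)-1)/2\rfloor}$. We know of no earlier bound
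for $E_k$ that grows faster than this. Br\"and\'en~\cite{branden11} gave a
hyperbolic polynomial with no determinantal power at all. His obstruction is a
non-realizable matroid, so it does not apply to $E_k$. The exponential bounds of
Raghavendra, Ryder, Srivastava and Weitz~\cite{rrsw} allow extra factors, but
they concern non-explicit perturbations of $E_k$.

The proof of Theorem~\ref{thm:lower} studies the cokernel of the pencil, as in
the theory of Ulrich sheaves; see~\cite{ks} for the connection with
hyperbolicity. Eisenbud and Schreyer~\cite{es} obtained divisibility conditions
on the rank of Ulrich sheaves on Veronese varieties from the integrality of
Hilbert polynomials, and Lopez and Raychaudhury~\cite{lr} bounded their rank on
hypersurfaces using Chern classes. We use an argument of this type on the toric
variety of $U_{k,n}$. There the hypersurface $E_k=0$ is smooth and contains
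sections of the hypersurfaces $E_p=0$ for $p\le k$, which is how the different
primes enter. The constructions for Theorem~\ref{thm:sharp} use a block version
of the complex unimodular matrices of Choe et al.~\cite{choe} and of the
quaternionic ones of Pendavingh and van Zwam~\cite{pvz}. The two theorems are
proved in Sections~\ref{sec:lower} and~\ref{sec:sharp}.

\section{Divisibility via the toric variety of a uniform matroid}\label{sec:lower}

As in~\cite{sanyal}, we first extract a subspace arrangement from the pencil. A
congruence changes the determinant only by a positive constant, so we may assume
$A(\1)=\id$ whenever this is convenient.

\begin{lem}\label{lem:blocks}
Let $1\le k\le n$ and let $A(\x)$ be a definite determinantal representation of
$E_k^r$. Then $A_i=L_iL_i^*$ for some $L_i\in\C^{kr\times r}$, and the entries
of $E_k(\x)A(\x)^{-1}$ are polynomials.
\end{lem}

\begin{proof}
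Let $A(\1)=\id$. The characteristic polynomial of $A(\x)$ is proportional to
$E_k(t\1-\x)^r$. Taking for $\x$ a standard basis vector, we see that the only
nonzero eigenvalue of $A_i$ is $k/n$, with multiplicity $r$. This gives $L_i$.

For real $\x$ the matrix $A(\x)$ is diagonalizable, so it is annihilated by the
polynomial $t\mapsto E_k(t\1-\x)$. This is a polynomial identity in $\x$ whose
term free of $A(\x)$ is $\pm E_k(\x)\,\id$. Multiplying it by $A(\x)^{-1}$ gives
the second claim.
\end{proof}

From now on let $2\le k\le n-2$ and fix a representation with $A(\1)=\id$. The
rows of $L=(L_1,\dots,L_n)$ are orthonormal. Choose blocks
$K_i\in\C^{(n-k)r\times r}$ such that the rows of $K=(K_1,\dots,K_n)$ complete
them to a unitary matrix $W$ of order $nr$. For $\va,\vb\in\C^n$ put
\[
 M(\va,\vb)\ =\ \begin{bmatrix}a_1L_1&\cdots&a_nL_n\\ b_1K_1&\cdots&b_nK_n\end{bmatrix},
 \qquad
 y_I(\va,\vb)\ =\ \prod_{i\in I}a_i\prod_{i\notin I}b_i,
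 \qquad
 f\ =\ \sum_{|I|=k}y_I .
\]
Then
\begin{equation}\label{eqn:triangular}
 M(\x,\1)\,W^*=\begin{bmatrix}A(\x)&*\\0&\id\end{bmatrix},
 \qquad
 M(\1,\x)\,W^*=\begin{bmatrix}\id&0\\ *&\sum_ix_iK_iK_i^*\end{bmatrix}.
\end{equation}
The first identity, together with scaling of the block columns, shows that
$\det M$ is a nonzero constant times $f^r$. The second then shows that
$\sum_ix_iK_iK_i^*$ represents a positive multiple of $E_{n-k}^r$. Hence
\emph{$E_k$ and $E_{n-k}$ admit the same exponents}, and we may assume
$k\le n/2$.

Next we describe the variety on which $M$ lives. Call two $k$-sets
\emph{adjacent} if they have the form $I$ and $I'=I-i+l$ with $i\in I$,
$l\notin I$. Let $S\subset\C^{2n}$ be the open set on which $y_Iy_{I'}\ne0$ for
some adjacent pair. Equivalently, $(\va,\vb)\in S$ if no pair $(a_i,b_i)$ is
$(0,0)$, fewer than $k$ of the $b_i$ vanish, and fewer than $n-k$ of the $a_i$
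vanish. The group $G=(\C^*)^n\times\C^*$ acts on $S$ by
$(a_i,b_i)\mapsto(\mu\lambda_ia_i,\lambda_ib_i)$, and the map
\[
  \pi:\ S\ \to\ \PP^{\binom nk-1},\qquad (\va,\vb)\ \mapsto\ (y_I)_{|I|=k}
\]
is constant on orbits. Let $Y=\pi(S)$, let $H$ be the hyperplane $\sum_Iy_I=0$,
and let $X=Y\cap H$.

\begin{lem}\label{lem:toric}
The set $Y$ is a smooth, connected, locally closed subvariety of dimension
$n-1$, and $\pi:S\to Y$ is a principal $G$-bundle. The differential of $f$
vanishes nowhere on $S$, and $X$ is smooth and compact.
\end{lem}

\begin{proof}
Fix adjacent sets $I$ and $I'=I-i+l$. A point with $y_Iy_{I'}\ne0$ is moved by a
unique element of $G$ to a point with $a_j=1$ for $j\in I$, with $b_j=1$ for
$j\notin I$, and with $b_i=1$. The other $n-1$ coordinates are free except for
the condition $a_l\neq0$, and they are recovered from the image by
\[
  a_j=y_{I-i+j}/y_I\quad(j\notin I),\qquad b_j=y_{I-j+l}/y_{I'}\quad(j\in I-i).
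\]
So $Y\cap\{y_Iy_{I'}\neq0\}$ is a closed subvariety of $\{y_Iy_{I'}\ne0\}$
isomorphic to $\C^*\times\C^{n-2}$, and $\pi$ is trivial over it. As $S$ is
connected, the first assertion follows.

On the closure $\overline Y$ we have $y_Iy_J=y_{I-i+l}\,y_{J+i-l}$ for
$i\in I\setminus J$ and $l\in J\setminus I$. A point of $\overline Y$ with two
nonzero coordinates therefore has two adjacent ones, and it lies in $Y$. Thus
$\overline Y\setminus Y$ consists of coordinate points. None of these is on $H$,
so $X=\overline Y\cap H$ is compact.

Given a point of $S$, keep its zero coordinates fixed, and let $\x$ be the
vector of ratios $a_i/b_i$ over the $N$ indices with $a_ib_i\ne0$. Up to a
nonzero factor not involving these $a_i$, the function $f$ equals $E_j(\x)$ for
some $1\le j\le N-1$. So it is enough to show that for $1\le j\le N$ the function
$E_j$ has no critical point in $(\C^*)^N$. This is clear for $j=1$. For $j\ge2$
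the identities
\[
  \sum_i\partial_iE_j=(N-j+1)E_{j-1},\qquad
  E_{j-1}=\partial_iE_j+x_i\,\partial_iE_{j-1}
\]
show that a critical point of $E_j$ in $(\C^*)^N$ is also one of $E_{j-1}$, and
we conclude by induction.
\end{proof}

\begin{lem}\label{lem:bundle}
Near every zero of $f$ in $S$, the matrix $M$ is equivalent, under multiplication
by invertible regular matrices on both sides, to $\diag(\id_{(n-1)r},f\,\id_r)$.
Its cokernel defines a vector bundle $\FF$ of rank $r$ on $X$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:blocks} and~\eqref{eqn:triangular}, the matrix $fM^{-1}$ is
regular where $b_1\cdots b_n\neq0$. It is also regular where $f\ne0$. No $b_i$
divides $f$, so $fM^{-1}$ is a polynomial matrix.

Near a zero $z\in S$ of $f$, row and column operations bring $M$ to the form
$\diag(\id,M')$ with $M'(z)=0$. There is a regular matrix $N'$ with
$M'N'=f\,\id$. Differentiate at $z$ in a direction in which $df\neq0$. This shows
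that $N'(z)$ is invertible, so $M'$ is $f$ times an invertible matrix. Comparing
determinants, $M'$ has order $r$.

An element of $G$ multiplies $M$ by $\diag(\mu\,\id_{kr},\id_{(n-k)r})$ on the
left and by $\diag(\lambda_1\id_r,\dots,\lambda_n\id_r)$ on the right. The
cokernel is therefore a $G$-equivariant bundle on $\pi^{-1}(X)$, and it descends
to $X$.
\end{proof}

We control the topology of $\FF$ by the Lefschetz theorem for quasi-projective
varieties.

\begin{thm}[{Goresky--MacPherson \cite[Part~II, \S1.2]{gm}}]\label{thm:gm}
Let $Y\subseteq\PP^N$ be a smooth, connected, locally closed complex subvariety,
let $H$ be a hyperplane, and let $H_\delta$ be the $\delta$-neighborhood of $H$
in the Fubini--Study metric. For all sufficiently small $\delta>0$, the pair
$(Y,Y\cap H_\delta)$ is $(\dim_\C Y-1)$-connected.
\end{thm}

In our situation $X=\overline Y\cap H$ is a compact submanifold of $Y$. For small
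$\delta$ the set $V=Y\cap H_\delta$ thus lies in a tubular neighborhood of $X$.
We obtain a set $X\subseteq V\subseteq Y$ such that
\begin{equation}\label{eqn:V}
  (Y,V)\text{ is $(n-2)$-connected, and $\FF$ extends to a topological vector
  bundle on }V.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a prime $p\le k$ and put $m=\lfloor(n-1)/2\rfloor$. Since $k\le n/2$, we have
$m\le n-k-1$. In $\PP^{n-k+p-1}$, the points with at most $p$ nonzero coordinates
form a set of dimension $p-1$. A general linear subspace $\PP^m$ misses this set.
On such a subspace consider
\[
  \va\ =\ (\underbrace{1,\dots,1}_{k-p},x_1,\dots,x_{n-k+p}),\qquad
  \vb\ =\ (\underbrace{0,\dots,0}_{k-p},1,\dots,1).
\]
This point lies in $S$, and $f(\va,\vb)=E_p(\x)$. Scaling $\x$ by $t$ is the
action of the group element with $\mu=t$, with $\lambda_i=t^{-1}$ for $i\le k-p$,
and with $\lambda_i=1$ otherwise. So we get a morphism $\iota:\PP^m\to Y$. By the
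proof of Lemma~\ref{lem:toric}, $E_p$ has no critical point with more than $p$
nonzero coordinates. By Bertini's theorem, $Z=\iota^{-1}(X)$ is then a smooth
hypersurface of degree $p$ in $\PP^m$. Write $\FF_Z$ for the pullback of $\FF$ to
$Z$. We compute the class of this sheaf in
\[
  K(\PP^m)\ =\ \Z[q]/(1-q)^{m+1},\qquad q=[\OO(-1)],
\]
in two ways.

First, by Lemma~\ref{lem:bundle} the matrix $M$ gives an exact sequence on
$\PP^m$,
\[
 0\to\OO(1)^{(k-p)r}\oplus\OO^{(n-k+p)r}\to\OO(1)^{kr}\oplus\OO^{(n-k)r}
 \to\FF_Z\to0 .
\]
Hence $[\FF_Z]=pr\,(q^{-1}-1)$.

Second, $Z$ has real dimension $2m-2\le n-3$. By cellular approximation, its
inclusion into $\PP^m$ is homotopic to a continuous map $\varphi$ into a
hyperplane $\PP^{m-1}$. By~\eqref{eqn:V}, the restriction of $\iota$ to this
hyperplane is homotopic to a map $\psi:\PP^{m-1}\to V$. The two maps $\iota|_Z$
and $\psi\varphi$ from $Z$ to $V$ are then homotopic in $Y$. Since $Z\times[0,1]$
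has real dimension at most $n-2$, another application of~\eqref{eqn:V} shows that
they are homotopic in $V$. Therefore
\[
  \FF_Z\ \cong\ \varphi^*(\psi^*\FF)
\]
as topological bundles. The topological $K$-group of $\PP^{m-1}$ is generated by
the bundles $\OO(-j)$, $j\ge0$, and $\varphi^*\OO(-j)\cong\OO_Z(-j)$. So there are
\emph{integers} $c_j$ such that $\FF_Z$ and $\sum_jc_j\OO_Z(-j)$ have the same
Chern character. By the Hirzebruch--Riemann--Roch theorem they have the same
Hilbert polynomial. Classes in $K(\PP^m)$ are determined by their Hilbert
polynomials, so $[\FF_Z]=(1-q^p)\sum_jc_jq^j$.

Compare the two expressions, multiply by $q$, and cancel one factor $1-q$. This
gives the congruence
\[
  pr\ \equiv\ (1+q+\dots+q^{p-1})\sum_jc_jq^{j+1}\pmod{(1-q)^m}
\]
in $\Z[q]$. Substituting a primitive $p$-th root of unity $\zeta$ for $q$, we
find that $(1-\zeta)^m$ divides $pr$ in $\Z[\zeta]$. The norm of $1-\zeta$ is
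$p$, so $p^m$ divides $(pr)^{p-1}$. If $p^v$ is the exact power of $p$ in $r$,
this means $(p-1)(v+1)\ge m$, that is,
\[
  v\ \ge\ \left\lfloor\frac{m-1}{p-1}\right\rfloor
   \ =\ \left\lfloor\frac{n-3}{2(p-1)}\right\rfloor .
\]
Hence $T(k,n)$ divides $r$.

Finally, $n\ge2k$ gives $m-1\ge k-2$. By Legendre's formula the exponent of $p$
in $(k-1)!$ is at most $(k-2)/(p-1)$. So $(k-1)!$ divides $T(k,n)$, and $k!$
divides $kr$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cones}]
Let $\ell_1,\dots,\ell_n$ be the forms vanishing at $\q\in P$, let $h$ be the
$i$-th polar, and let $A$ represent a positive multiple of $h^r$ with
$A(\e)=\id$. For some $c>0$,
\[
  h(\q+t\x)\ =\ c\,t^{n-i}E_{n-i}(\ell_1(\x),\dots,\ell_n(\x))+O(t^{n-i+1}).
\]
The choice $\x=\e$ shows that $\ker A(\q)$ has dimension $(n-i)r$. Let $A'(\x)$
be the compression of $A(\x)$ to this kernel. The coefficient of $t^{(n-i)r}$ in
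$\det A(\q+t\x)$ is a nonzero constant times $\det A'(\x)$, and $A'(\e)=\id$.
Restrict $A'$ to an $n$-dimensional subspace through $\e$ on which
$\ell_1,\dots,\ell_n$ are coordinates. Up to scaling this is a definite
representation of $E_{n-i}^r$ in $n$ variables, and $T(n-i,n)=T(i,n)$.
\end{proof}

\section{Sharpness via unitary realizations of uniform matroids}\label{sec:sharp}

For blocks of width $r>1$, the Binet--Cauchy expansion used in~\cite{sanyal} also
contains minors that cut through the blocks. The following criterion takes its
place.

\begin{lem}\label{lem:unitary}
Let $L_1,\dots,L_n\in\C^{kr\times r}$ with $(L_1,\dots,L_k)=\id$. Suppose that
for every $(k-1)$-set $J\subseteq[n-1]$ there is a matrix $N_J\in\C^{r\times kr}$
such that $N_JL_j$ is zero for $j\in J$ and unitary for $j\in[n]\setminus J$.
Then $\sum_ix_iL_iL_i^*$ is a definite determinantal representation of
$E_k(x_1,\dots,x_n)^r$.
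\end{lem}

\begin{proof}
Definiteness is clear. We show by induction on $s\geq k$ that
$A(\x)=\sum_{i\le s}x_iL_iL_i^*$ has determinant $E_k(x_1,\dots,x_s)^r$. This
holds for $s=k$. Assume it for some $s<n$ and put
\[
  B(\x)\ =\ E_k(\x)\,L_{s+1}^*A(\x)^{-1}L_{s+1}.
\]
By Lemma~\ref{lem:blocks}, the entries of $B$ are forms of degree $k-1$. On the
positive orthant, $A(\x)^{-1}$ stays bounded when one variable tends to infinity.
So $B$ has degree at most one in each variable, and $B=\sum_{|J|=k-1}B_J\,\x^J$.

Given $J$, choose $i\in[s]\setminus J$ and put $I=J+i$. By the induction
hypothesis the matrix $(L_j:j\in I)$ is invertible, so we can write
$L_{s+1}=\sum_{j\in I}L_jw_j$ with $w_j\in\C^{r\times r}$. For $\x$ supported on
$I$ we get $B(\x)=\sum_{j\in I}w_j^*w_j\,\x^{I-j}$, whence $B_J=w_i^*w_i$. But
$w_i=(N_JL_i)^{-1}N_JL_{s+1}$ is unitary. Thus $B=E_{k-1}\,\id_r$, and
\[
 \det\bigl(A+x_{s+1}L_{s+1}L_{s+1}^*\bigr)
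 \ =\ E_k^r\,\det\bigl(\id_r+x_{s+1}B/E_k\bigr)
 \ =\ (E_k+x_{s+1}E_{k-1})^r .\qedhere
\]
\end{proof}

In rank two the hypothesis is easy to meet. Call a family of $2r\times r$ blocks
\emph{equilateral} if, up to order and unitary factors on the right, it has the
form
\[
  \begin{bmatrix}0\\ \id\end{bmatrix},\
  \begin{bmatrix}\id\\ Z_1\end{bmatrix},\
  \begin{bmatrix}\id\\ Z_2\end{bmatrix},\ \dots
  \qquad\text{with $Z_i-Z_j$ unitary for all }i\ne j.
\]
For each member of such a family, one of the matrices $(\id,0)$ and $(-Z_j,\id)$
kills that member and sends all the others to unitary matrices.

Let $s=\lfloor(n-3)/2\rfloor$. There are $2s+1$ pairwise anticommuting
skew-Hermitian unitary matrices of order $2^s$. Together with $\id$ they form an
orthonormal basis of a Euclidean space of dimension $2s+2\ge n-2$ in which every
unit vector is a unitary matrix. Let $Z_1=0,Z_2,\dots,Z_{n-1}$ be the vertices of
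a regular simplex with unit edges in this space. Lemma~\ref{lem:unitary} then
yields the Clifford representation of $E_2^r$ with $r=2^s=T(2,n)$.

For rank three we work with the quaternions $\HH\subset\C^{2\times2}$, and
$\det$ always refers to the underlying complex matrix. Let $Q$ be the set of the
eight quaternions $\frac12(1\pm\qi\pm\qj\pm\qk)$. They generate the Hurwitz order
$\mathcal H$, and they are exactly the elements $z\in\mathcal H$ with
$|z|=|z-1|=1$. We view $Q$ as the vertex set of a cube. Its edges have length $1$
and its face diagonals have length $\sqrt2$. Equivalently, the inner product of
two vertices is $\frac12$ along an edge and $0$ across a face.

Fix an edge $\{a,c\}$ of $Q$, and let $\Omega$ be the set of pairs $(b,d)$ of one
of the following types:
\begin{enumerate}
\item[(i)] $b=c$, and $d\ne a$ is a neighbor of $c$;
\item[(ii)] $d=a$, and $b\ne c$ is a neighbor of $a$;
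\item[(iii)] $a,b,d,c$ are the vertices of a face, in cyclic order.
\end{enumerate}
There are two pairs of each type, so $|\Omega|=6$. For $t=(b,d)\in\Omega$ define
columns in $\mathcal H^3$ by
\begin{equation}\label{eqn:six}
 \bigl(v_1,\dots,v_5,v_6(t)\bigr)\ =\
 \begin{bmatrix}1&0&0&1&1&1\\0&1&0&1&a&b\\0&0&1&1&c&d\end{bmatrix}.
\end{equation}
The matrix of Example~\ref{ex:six} has type (iii).

\begin{lem}\label{lem:minors}
For every $t\in\Omega$, any three columns of~\eqref{eqn:six} form a matrix whose
determinant has absolute value $1$.
\end{lem}

\begin{proof}
We have to check the square submatrices of the last three columns. Their entries
have norm one. So do the elements $z-1=-\bar z$ for $z\in Q$, and so do $a-b$,
$a-c$, $b-d$ and $c-d$. This accounts for everything except the lower right
$2\times2$ submatrix and the full $3\times3$ matrix. By Gaussian elimination, the
conditions for these two are
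\[
  |d-c\bar ab|=1\qquad\text{and}\qquad|\bar d-\bar ca\bar b|=1 .
\]
Conjugation is a symmetry of the cube, so the second condition is an instance of
the first. To verify the first, note that $c\bar a+a\bar c=\bar ca+\bar ac=1$.

In type (i) we have $d-c\bar ac=d-c+a$, whose squared norm is $3-1-1+0=1$. In
type (ii) we have $|a-c\bar ab|=|\bar ca-\bar ab|=|a-c-b|$, which equals $1$ in
the same way. In type (iii) we have $d=b+c-a$, and therefore
$d-c\bar ab=-(c-a)\,\bar a\,(b-a)$ has norm one.
\end{proof}

We now compare the six matrices by contracting one of their five common columns.
Here a \emph{unit} is an element of $\mathcal H$ of norm one.

\begin{lem}\label{lem:matchings}
For each $i\in[5]$ there is a matrix $R_i\in\mathcal H^{2\times3}$ with kernel
$v_i\HH$ which maps the other columns of~\eqref{eqn:six}, up to units on the
right, to
\begin{equation}\label{eqn:contraction}
 \begin{bmatrix}0\\1\end{bmatrix},\ \begin{bmatrix}1\\0\end{bmatrix},\
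 \begin{bmatrix}1\\1\end{bmatrix},\ \begin{bmatrix}1\\ \alpha_i\end{bmatrix},\
 \begin{bmatrix}1\\ z_i(t)\end{bmatrix},
\end{equation}
where $\alpha_i\in Q$ and $z_i(t)$ is a neighbor of $\alpha_i$ in $Q$ for all
$t\in\Omega$. The fibers of $z_i$ form a perfect matching of $\Omega$, and the
five matchings partition the edges of the complete graph on $\Omega$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:minors}, any three columns define a volume-preserving map of
the lattice $\mathcal H^3$ into itself. So they form a basis of $\mathcal H^3$.
Complete $v_i$ to such a basis by two of the first five columns, and let $R_i$
record the coordinates with respect to these two. By Lemma~\ref{lem:minors} both
coordinates of each remaining column are units. After multiplying the rows of
$R_i$ by units we obtain~\eqref{eqn:contraction}, with units $\alpha_i$ and
$z_i(t)$. The same lemma gives
$|\alpha_i-1|=|z_i(t)-1|=|z_i(t)-\alpha_i|=1$, which proves the first claim.

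Suppose that $z_i(t)=z_i(t')$ and $z_j(t)=z_j(t')$ with $i\neq j$. Then $v_6(t')$
lies in the span of $v_i,v_6(t)$ and in the span of $v_j,v_6(t)$, hence in
$v_6(t)\HH$. Comparing first entries gives $t=t'$. Thus each of the $15$ pairs in
$\Omega$ is identified by at most one of the five functions $z_i$. On the other
hand, $z_i$ takes at most three values on six points. So it identifies at least
three pairs, with equality only if it takes each value twice. Equality must hold
throughout.
\end{proof}

The complete graph on six vertices has only one partition into perfect matchings
up to relabeling. Indeed, two of the matchings form a hexagon, and the
complementary prism splits into three matchings in only one way. We can therefore
identify $\Omega$ with $\{\infty\}\cup\Z/5$ so that our matchings are the five
translates of $\{\{\infty,0\},\{1,4\},\{2,3\}\}$. With rows and columns in the
order $\infty,0,1,2,3,4$, let
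\[
 C\ =\ \left[\begin{array}{rrrrrr}
 0&1&1&1&1&1\\
 1&0&1&-1&-1&1\\
 1&1&0&1&-1&-1\\
 1&-1&1&0&1&-1\\
 1&-1&-1&1&0&1\\
 1&1&-1&-1&1&0
 \end{array}\right],
 \qquad
 U\ =\ \frac{\sqrt3\,\id+\sqrt{-1}\,C}{\sqrt8}.
\]
Paley's conference matrix $C$ is symmetric and satisfies $C^2=5\,\id$, so $U$ is
unitary. Moreover, if $t$ and $t'$ belong to two different pairs of one of the
five matchings, and $\{s,s'\}$ is the third pair, then
\begin{equation}\label{eqn:conference}
  C_{ts}C_{t's}+C_{ts'}C_{t's'}\ =\ 0 .
\end{equation}
For the displayed matching this can be read off from $C$. It follows for the
others because $C$ is invariant under translation.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Necessity is Theorem~\ref{thm:lower}. For sufficiency, direct sums reduce the
problem to $r=T(k,n)$, and~\eqref{eqn:triangular} reduces it to $k\le n/2$. The
case $k=2$ was treated above, so only $(k,n)=(3,6)$ and $(3,7)$ remain.

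In both cases every $2$-set $J\subseteq[n-1]$ contains some $i\in[5]$. By
Lemma~\ref{lem:unitary}, it is enough to find for each $i\in[5]$ a $2r\times3r$
matrix that kills $L_i$ and maps the other blocks to an equilateral family. For
$n=6$ and $r=2$ we take the columns of~\eqref{eqn:six} for any fixed $t$, and the
matrices $R_i$ do this.

For $n=7$ and $r=12$ we work on $\C^2\otimes\C^\Omega$. Quaternions act on the
first factor, and $C$ and $U$ act on the second. In particular, $C$ and $U$
commute with all quaternions. Let $B$ and $D$ be the block diagonal matrices with
entries $b$ and $d$, respectively, in position $t=(b,d)$. Put
\[
 (L_1,\dots,L_7)\ =\
 \begin{bmatrix}
 1&0&0&1&1&1&1\\
 0&1&0&1&a&B&UBU^*\\
 0&0&1&1&c&D&UDU^*
 \end{bmatrix}\ \in\ \C^{36\times84}.
\]
Fix $i\in[5]$, write $z=z_i$, and let $Z=\diag(z(t):t\in\Omega)$. The matrix
$R_i$ kills $L_i$. Up to unitary factors on the right, it maps the other six
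blocks to
\[
 \begin{bmatrix}0\\1\end{bmatrix},\ \begin{bmatrix}1\\0\end{bmatrix},\
 \begin{bmatrix}1\\1\end{bmatrix},\ \begin{bmatrix}1\\ \alpha_i\end{bmatrix},\
 \begin{bmatrix}1\\ Z\end{bmatrix},\ \begin{bmatrix}1\\ UZU^*\end{bmatrix}.
\]
By Lemma~\ref{lem:matchings}, the pairwise differences of $0,1,\alpha_i,Z$ are
unitary. Conjugation by $U$ gives the same for $0,1,\alpha_i,UZU^*$. The only
remaining difference is
\[
  Z-UZU^*\ =\ \frac{\sqrt{-1}}{\sqrt8}\;\Gamma\,U^*,\qquad
  \text{where }\ \Gamma=ZC-CZ .
\]
We claim that $\Gamma\Gamma^*=8\,\id$. The quaternionic entries of this product
are
\[
 (\Gamma\Gamma^*)_{tt'}\ =\ \sum_{s\in\Omega}C_{ts}C_{t's}\,
 \bigl(z(t)-z(s)\bigr)\,\overline{\bigl(z(t')-z(s)\bigr)} .
\]
Distinct values of $z$ are neighbors of $\alpha_i$, so their squared distance is
$2$. For $t=t'$ there are four nonzero terms, each equal to $2$. If $t\ne t'$ and
$z(t)=z(t')$, the sum is $2(C^2)_{tt'}=0$. If $z(t)\ne z(t')$, only the two
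elements $s$ of the third fiber contribute. Their quaternionic factors are equal,
so the two terms cancel by~\eqref{eqn:conference}.

Hence $Z-UZU^*$ is unitary and the family is equilateral. We conclude that
\[
  \det\bigl(x_1L_1L_1^*+\dots+x_7L_7L_7^*\bigr)\ =\ E_3(x_1,\dots,x_7)^{12}.
  \qedhere
\]
\end{proof}

Theorem~\ref{thm:lower} fails for arbitrary complex pencils, as the standard
construction with generalized Clifford algebras shows; compare~\cite{hub}. Write
$E_k=\sum_{j\le s}m_j^k$ with complex linear forms $m_j$, and let $\omega$ be a
primitive $k$-th root of unity. There are matrices $\gamma_j$ of order $k^s$ with
$\gamma_j^k=\id$ and $\gamma_i\gamma_j=\omega\gamma_j\gamma_i$ for $i<j$. Then
$(\sum_jm_j\gamma_j)^k=E_k\,\id$, so the determinant of this pencil is
proportional to $E_k^r$ with $r=k^{s-1}$. For $k=3$ this exponent is odd, whereas
$T(3,n)$ is even for all $n\ge5$.

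For $n\ge8$ and $3\le k\le n-3$ we have proved only a necessary condition. We do
not know whether some power of $E_k$ has a definite determinantal representation
in this range. The first case left open is $E_3(x_1,\dots,x_8)$.

\begin{thebibliography}{99}

\bibitem{branden11}
{\sc P.~Br\"and\'en}, {\em Obstructions to determinantal representability}, Adv.
Math., 226 (2011), pp.~1202--1212.

\bibitem{branden14}
{\sc P.~Br\"and\'en}, {\em Hyperbolicity cones of elementary symmetric
polynomials are spectrahedral}, Optim. Lett., 8 (2014), pp.~1773--1782.

\bibitem{choe}
{\sc Y.-B. Choe, J.~G. Oxley, A.~D. Sokal, and D.~G. Wagner}, {\em Homogeneous
multivariate polynomials with the half-plane property}, Adv. in Appl. Math., 32
(2004), pp.~88--187.

\bibitem{es}
{\sc D.~Eisenbud and F.-O. Schreyer}, {\em Resultants and Chow forms via exterior
syzygies}, with an appendix by J.~Weyman, J. Amer. Math. Soc., 16 (2003),
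pp.~537--579.

\bibitem{garding}
{\sc L.~G\r{a}rding}, {\em An inequality for hyperbolic polynomials}, J. Math.
Mech., 8 (1959), pp.~957--965.

\bibitem{gm}
{\sc M.~Goresky and R.~MacPherson}, {\em Stratified Morse theory}, Ergebnisse der
Mathematik und ihrer Grenzgebiete (3), vol.~14, Springer, Berlin, 1988.

\bibitem{hub}
{\sc J.~Herzog, B.~Ulrich, and J.~Backelin}, {\em Linear maximal Cohen--Macaulay
modules over strict complete intersections}, J. Pure Appl. Algebra, 71 (1991),
pp.~187--202.

\bibitem{kummer}
{\sc M.~Kummer}, {\em Spectral linear matrix inequalities}, Adv. Math., 384
(2021), article 107749.

\bibitem{ks}
{\sc M.~Kummer and E.~Shamovich}, {\em Real fibered morphisms and Ulrich
sheaves}, J. Algebraic Geom., 29 (2020), pp.~167--198.

\bibitem{lr}
{\sc A.~F. Lopez and D.~Raychaudhury}, {\em A lower bound on the Ulrich
complexity of hypersurfaces}, preprint, 2025.

\bibitem{nt}
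{\sc T.~Netzer and A.~Thom}, {\em Polynomials with and without determinantal
representations}, Linear Algebra Appl., 437 (2012), pp.~1579--1595.

\bibitem{pvz}
{\sc R.~A. Pendavingh and S.~H.~M. van Zwam}, {\em Skew partial fields,
multilinear representations of matroids, and a matrix tree theorem}, Adv. in
Appl. Math., 50 (2013), pp.~201--227.

\bibitem{rrsw}
{\sc P.~Raghavendra, N.~Ryder, N.~Srivastava, and B.~Weitz}, {\em Exponential
lower bounds on spectrahedral representations of hyperbolicity cones}, in
Proceedings of the Thirtieth Annual ACM--SIAM Symposium on Discrete Algorithms,
SIAM, 2019.

\bibitem{sanyal}
{\sc R.~Sanyal}, {\em On the derivative cones of polyhedral cones}, Adv. Geom.,
13 (2013), pp.~315--321.

\end{thebibliography}

\end{document}
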